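\documentclass[11pt,reqno]{amsart}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varphi}
\newcommand{\rd}{\partial}
\newcommand{\Mb}{\overline{M}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A tangent plane proof for positive transition measures]
{A tangent plane proof of the dual flatness of the space of positive transition measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 53B12; Secondary 60J10}
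\keywords{information geometry, Markov chains, positive transition measures, Bregman divergences, $F$-divergences}

\begin{abstract}
For a finite strongly connected directed graph, Nakajima proved that the $F$-divergence with $F(t)=-\log t+t-1$ between positive edge weights is a Bregman divergence, and that the weights with Perron--Frobenius root one form a dually flat manifold extending Nagaoka's manifold of transition probabilities. We give a short proof of both statements. In the expectation parameters the divergence is visibly the potential minus a linear function, and its non-negativity forces this linear function to be the tangent plane. The same identity gives the Hessian as a sum of squares and recovers Nagaoka's metric and connections. No partial derivative of the potential has to be calculated, and the Perron--Frobenius root is never differentiated with respect to the weights.
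\end{abstract}

\maketitle

\section{Introduction}

The transition probabilities on a finite strongly connected directed graph $(\X,\E)$ form a manifold $\W$, on which Nagaoka \cite{Nagaoka} found a dually flat structure. This structure has been used for parameter estimation \cite{HW} and for the study of data processing of Markov chains \cite{WW}. For distributions on a finite set, Amari \cite{Amari} showed that it is useful to drop the normalization and work with {\em positive measures}, where the KL-divergence is at once an $F$-divergence and a Bregman divergence.

Nakajima \cite{Nakajima} carried this picture over to Markov chains. The space $\W$ is enlarged to the space $\F^+$ of all positive functions on $\E$, and $F$-divergences on $\F^+$ are defined through the Perron--Frobenius root. A mapping $\bar T$ identifies $\F^+$ with an orthant $\Mb$ of extended expectation parameters. The main result of \cite{Nakajima} has two parts. First, for $F(t)=-\log t+t-1$, the $F$-divergence is the Bregman divergence of an explicit potential $\bar\vp$ on $\Mb$. Second, $\bar\vp$ makes the hypersurface $\tilde\W\subset\F^+$ of functions with root one into a dually flat manifold, whose structure restricts to Nagaoka's on $\W$. The spaces involved are related as follows:
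$$
\begin{array}{ccccl}
\W & \subset & \tilde\W & \subset & \F^+\\
\downarrow & & \downarrow & & \downarrow{\scriptstyle\bar T}\\
M & \subset & \tilde M & \subset & \Mb\ \overset{\bar\vp}{\longrightarrow}\ \R .
\end{array}
$$
The original proof, which is the only one we know of, computes the gradient of $\bar\vp$, expands the two divergences separately and matches the terms. Non-degeneracy on $\tilde\W$ comes from a further calculation involving the derivatives of the root.

We prove both parts, under the same hypotheses, from one identity (Theorems \ref{thm:Bregman} and \ref{thm:flat}). In the coordinates $\eta,\zeta\in\Mb$, inserting the definition of $F$ into the $F$-divergence gives
$$
\bar\vp(\eta)-L_\zeta(\eta),\qquad L_\zeta\ \text{linear}.
$$
This quantity is non-negative and vanishes at $\eta=\zeta$. Hence $L_\zeta$ is the tangent plane of $\bar\vp$ at $\zeta$, which is the first part. The second order term of the same identity is a sum of squares, and the second part follows from it. Apart from elementary calculus and linear algebra, we use only the Perron--Frobenius theorem and the inverse function theorem.

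The definitions, the two theorems and the formula for $\bar T^{-1}$ are Nakajima's. Recognizing a Bregman divergence by a supporting plane is a classical device in the theory of proper scoring rules \cite{HB,Savage}; see also the last step in the proof of \cite[Theorem 1]{Chodrow}. Closely related identities appear in \cite{NJG,NMO}. Our contribution is to observe that this device applies here and to derive the whole result from it.

In \S\ref{sec:setup} we fix notation and recall Nagaoka's structure. The proofs are in \S\ref{sec:positive}. In \S\ref{sec:disc} we compare them with earlier arguments.

\section{Transition probabilities and Nagaoka's dually flat structure}\label{sec:setup}

Let $\X=\{0,\dots,d\}$ with $d\ge1$, and let $\E\subset\X\times\X$ be the edge set of a strongly connected directed graph. We abbreviate a sum over all $(x,y)\in\E$ to $\sum_\E$. Put
$$
\F^+=(0,\infty)^\E,\qquad
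\W=\Bigl\{w\in\F^+ \Bigm| \sum_{y:(x,y)\in\E}w(x,y)=1\ \text{ for all }x\in\X\Bigr\}.
$$
Extending $f\in\F^+$ by zero to $\X\times\X$, we obtain an irreducible non-negative matrix $A(f)$.

\begin{thm}[Perron--Frobenius; see {\cite[Chapter 8]{HJ}}]\label{PF}
For each $f\in\F^+$, the matrix $A(f)$ has exactly one left eigenvector $\mu_f$ with positive components summing to one. Its eigenvalue $r(f)$ is positive and algebraically simple.
\end{thm}

For a smooth function $\vp$ on a convex open subset $U$ of an affine space, the {\em Bregman divergence} is
$$
B_\vp(\eta,\zeta)=\vp(\eta)-\vp(\zeta)-d\vp_\zeta(\eta-\zeta).
$$
Suppose that the Hessian $h$ of $\vp$ is positive definite, and let $\nabla$ be the flat connection of $U$, with affine coordinates $\eta_i$. Then the functions $\theta_i=\rd\vp/\rd\eta_i$ are local coordinates, and $h(\rd/\rd\eta_i,\rd/\rd\theta_j)=\delta_{ij}$. So the flat connection $\nabla^*$ for which the $\theta_i$ are affine is dual to $\nabla$:
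\begin{equation}\label{dual}
Xh(Y,Z)=h(\nabla^*_XY,Z)+h(Y,\nabla_XZ).
\end{equation}
The triple $(h,\nabla^*,\nabla)$ is the {\em dually flat structure induced by $\vp$} (cf.\ \cite{AN}). It is restricted to a submanifold by restricting $h$ and projecting the two connections orthogonally.

For $w\in\W$ put $\eta_{xy}=\mu_w(x)w(x,y)$. Let $\rd_i$ be the coordinate vector fields of a chart of $\W$. Nagaoka's structure $(g,\nabla^{(e)},\nabla^{(m)})$ is defined by
\begin{align}
g(\rd_i,\rd_j)&=\sum_\E\eta_{xy}\,\rd_i\log w(x,y)\,\rd_j\log w(x,y),\label{Fisher}\\
g(\nabla^{(e)}_{\rd_i}\rd_j,\rd_k)&=\sum_\E\rd_i\rd_j\log w(x,y)\,\rd_k\eta_{xy},\label{econn}\\
g(\nabla^{(m)}_{\rd_i}\rd_j,\rd_k)&=\sum_\E\rd_i\rd_j\eta_{xy}\,\rd_k\log w(x,y).\label{mconn}
\end{align}
We need only these definitions from \cite{Nagaoka}.

\section{Positive transition measures and their dually flat structure}\label{sec:positive}

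A strictly convex function $F:(0,\infty)\to\R$ is {\em standard} if $F(1)=F'(1)=0$ and $F''(1)=1$. Such a function is non-negative.

\begin{dfn}[\cite{Nakajima}]\label{def:F}
For a standard convex function $F$, the {\em $F$-divergence} of $f_1,f_2\in\F^+$ is
$$
\D_F(f_1,f_2)=\sum_\E\mu_{f_1}(x)f_1(x,y)\,F\!\left(\frac{f_2(x,y)/r(f_2)}{f_1(x,y)/r(f_1)}\right).
$$
\end{dfn}

For $v\in\R^\E$, the outflow at $x$, the inflow at $x$ and the total mass are the linear forms
$$
v_x=\sum_{y:(x,y)\in\E}v_{xy},\qquad v^x=\sum_{y:(y,x)\in\E}v_{yx},\qquad s(v)=\sum_\E v_{xy}.
$$
They are positive on $\Mb=(0,\infty)^\E$, since every vertex has an outgoing and an incoming edge. Put
$$
\tilde M=\{\eta\in\Mb\mid s(\eta)=1\},\qquad
M=\{\eta\in\tilde M\mid \eta_x=\eta^x\ \text{ for all }x\in\X\},
$$
and let $\tilde\W=\{f\in\F^+\mid r(f)=1\}$ be the space of {\em positive transition measures}. Define $\bar T:\F^+\to\Mb$ and $q:\Mb\to\F^+$ by
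$$
\bar T(f)_{xy}=\mu_f(x)f(x,y),\qquad q_{xy}(\eta)=\frac{\eta_{xy}}{\eta^x}.
$$
For $\eta=\bar T(f)$, the eigenvalue equation of $\mu_f$ reads $\eta^x=r(f)\mu_f(x)$. Therefore
\begin{equation}\label{rel}
s(\eta)=r(f),\qquad q(\eta)=f/r(f).
\end{equation}

\begin{lem}\label{lem:T}
The mapping $\bar T$ is a diffeomorphism with inverse $\bar\tau(\eta)=s(\eta)q(\eta)$. It sends $\tilde\W$ onto $\tilde M$ and $\W$ onto $M$.
\end{lem}

\begin{proof}
By \eqref{rel}, $\bar\tau\circ\bar T$ is the identity. Conversely, given $\eta\in\Mb$, put $s=s(\eta)$, $f=\bar\tau(\eta)$, $A=A(f)$ and $\mu(x)=\eta^x/s$. Then $\mu$ is a positive probability vector, and
\begin{equation}\label{eig}
\eta_{xy}=\mu(x)f(x,y),\qquad \mu^T(A-sI)=0,
\end{equation}
where the second equation is the sum of the first over $x$. By Theorem \ref{PF}, $\mu=\mu_f$ and $s=r(f)$, so $\bar T(f)=\eta$.

Thus $\bar\tau$ is a smooth bijection between open subsets of $\R^\E$, and it is a diffeomorphism if $d\bar\tau$ is everywhere injective. Let a dot denote the derivative in a direction $v\in\R^\E$, and suppose that $\dot f=0$. Then \eqref{eig} gives $\dot\mu^T(A-sI)=\dot s\mu^T$, whence $\dot\mu^T(A-sI)^2=0$. As $s$ is algebraically simple, $\dot\mu$ is a multiple of $\mu$. Its components sum to zero, so $\dot\mu=0$, and $v=\dot\eta=0$ by \eqref{eig}.

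Finally, $\bar T(\tilde\W)=\tilde M$ by \eqref{rel}. The condition $\bar\tau(\eta)\in\W$ says that $s(\eta)\eta_x=\eta^x$ for all $x$. Summing over $x$ forces $s(\eta)=1$, so this condition is equivalent to $\eta\in M$.
\end{proof}

\begin{thm}[{\cite[Theorem 3.4]{Nakajima}}]\label{thm:Bregman}
Let $F(t)=-\log t+t-1$, and define $\bar\vp:\Mb\to\R$ by
$$
\bar\vp(\eta)=\sum_\E\eta_{xy}\log\eta_{xy}-\sum_{x\in\X}\eta_x\log\eta^x=\sum_\E\eta_{xy}\log q_{xy}(\eta).
$$
Then $\D_F(f_1,f_2)=B_{\bar\vp}(\bar T(f_1),\bar T(f_2))$ for all $f_1,f_2\in\F^+$.
\end{thm}

\begin{proof}
For $\eta,\zeta\in\Mb$, the definition of $F$ and the equality $\eta_{xy}/q_{xy}(\eta)=\eta^x$ give
\begin{equation}\label{key}
\sum_\E\eta_{xy}\,F\!\left(\frac{q_{xy}(\zeta)}{q_{xy}(\eta)}\right)=\bar\vp(\eta)-L_\zeta(\eta),
\end{equation}
where $L_\zeta$ is the linear form
\begin{equation}\label{L}
L_\zeta(v)=\sum_\E\bigl(v_{xy}\log q_{xy}(\zeta)+v_{xy}-v^xq_{xy}(\zeta)\bigr).
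\end{equation}
As a function of $\eta$, the left side of \eqref{key} attains its minimum $0$ at $\eta=\zeta$. Hence $\bar\vp(\zeta)=L_\zeta(\zeta)$ and $d\bar\vp_\zeta=L_\zeta$, so the right side is $B_{\bar\vp}(\eta,\zeta)$. By \eqref{rel}, the left side is $\D_F(f_1,f_2)$ when $\eta=\bar T(f_1)$ and $\zeta=\bar T(f_2)$.
\end{proof}

The Hessian can be read off from the same identity.

\begin{prop}\label{prop:Hess}
The Hessian of $\bar\vp$ at $\eta\in\Mb$ is
\begin{equation}\label{Hess}
H_\eta(v,v)=\sum_\E\eta_{xy}\bigl(d\log q_{xy}(v)\bigr)^2,\qquad v\in\R^\E.
\end{equation}
It is positive definite on the hyperplane $s(v)=0$, and its kernel is $\R\eta$.
\end{prop}

\begin{proof}
Apply \eqref{key} to the pair $(\eta+tv,\eta)$. The right side is $B_{\bar\vp}(\eta+tv,\eta)=\frac{t^2}{2}H_\eta(v,v)+o(t^2)$. On the left, the argument of $F$ is $1-t\,d\log q_{xy}(v)+o(t)$, and $F(1+u)=\frac{u^2}{2}+o(u^2)$. This proves \eqref{Hess}. If $s(v)=0$ and $v\ne0$, then $dq(v)=d\bar\tau(v)/s(\eta)\neq0$ by Lemma \ref{lem:T}, so $H_\eta(v,v)>0$. Since $q$ is invariant under scaling, $H_\eta(\eta,\eta)=0$. The kernel of the semidefinite form $H_\eta$ is therefore $\R\eta$.
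\end{proof}

\begin{rem}
The expansion of the left side of \eqref{key} used only that $F$ is standard. So every $F$-divergence has the same second order term \eqref{Hess}. Since $\bar\tau$ maps rays to rays, this also recovers the description of the null spaces in \cite[Proposition 3.2(4)]{Nakajima}.
\end{rem}

From now on we identify $\tilde\W$ with $\tilde M$, and $\W$ with $M$, by $\bar T$.

\begin{thm}[{\cite[Theorem 3.7]{Nakajima}}]\label{thm:flat}
The set $\tilde\W$ is a smooth hypersurface of $\F^+$, and the potential $\tilde\vp=\bar\vp|_{\tilde M}$ induces a dually flat structure on it. The restriction of this structure to $\W$ is Nagaoka's structure $(g,\nabla^{(e)},\nabla^{(m)})$. For every standard convex function $F$ and all $f_1,f_2\in\tilde\W$,
$$
\D_F(f_1,f_2)=\sum_\E\mu_{f_1}(x)f_1(x,y)\,F\!\left(\frac{f_2(x,y)}{f_1(x,y)}\right).
$$
\end{thm}

\begin{proof}
The last formula is Definition \ref{def:F} with $r(f_1)=r(f_2)=1$. The set $\tilde M$ is convex and open in the hyperplane $s=1$, so $\tilde\W$ is a hypersurface by Lemma \ref{lem:T}. By Proposition \ref{prop:Hess}, the Hessian $h$ of $\tilde\vp$ is positive definite, and we obtain a dually flat structure $(h,\nabla^*,\nabla)$.

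Let $w\in\W$ and $\eta=\bar T(w)$. Then $q(\eta)=w$, so \eqref{Hess} restricts to the metric \eqref{Fisher}. As the rows of $w$ sum to one, the last two terms of \eqref{L} cancel after summation, leaving
\begin{equation}\label{onW}
d\bar\vp_\eta(v)=L_\eta(v)=\sum_\E v_{xy}\log w(x,y).
\end{equation}
Differentiating along $\W$ with $v$ fixed, we get
$$
H_\eta(v,\rd_k\eta)=\sum_\E v_{xy}\,\rd_k\log w(x,y)\qquad\text{for all }v\in\R^\E.
$$
Since $\nabla_{\rd_i}\rd_j=\rd_i\rd_j\eta$, the choice $v=\rd_i\rd_j\eta$ gives \eqref{mconn} for $\nabla$. By \eqref{dual},
$$
h(\nabla^*_{\rd_i}\rd_j,\rd_k)
=\rd_i\sum_\E\rd_k\eta_{xy}\,\rd_j\log w(x,y)-\sum_\E\rd_i\rd_k\eta_{xy}\,\rd_j\log w(x,y),
$$
which is \eqref{econn} by the product rule.
\end{proof}

\begin{rem}
For $F(t)=-\log t+t-1$ and $w_1,w_2\in\W$, formulas \eqref{key} and \eqref{onW} give
$$
\D_F(w_1,w_2)=\sum_\E\mu_{w_1}(x)w_1(x,y)\log\frac{w_1(x,y)}{w_2(x,y)}.
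$$
This is the canonical divergence of \cite[Theorem 8]{Nagaoka}.
\end{rem}

\begin{exam}\label{ex:cycle}
Let $\E$ be the directed cycle $\{(x,x+1)\}$, with indices modulo $d+1$. Then $\W$ is a single point, while $\tilde\W=\{f\mid\prod_xf(x,x+1)=1\}$ has dimension $d$. Here $\eta_x=\eta_{x,x+1}$ and $\eta^x=\eta_{x-1}$, so
$$
\bar\vp(\eta)=\sum_{x\in\X}\eta_x\log\frac{\eta_x}{\eta_{x-1}},\qquad
H_\eta(v,v)=\sum_{x\in\X}\eta_x\left(\frac{v_x}{\eta_x}-\frac{v_{x-1}}{\eta_{x-1}}\right)^2.
$$
The last sum vanishes exactly when $v$ is proportional to $\eta$.
\end{exam}

\section{Discussions}\label{sec:disc}

\subsection{Comparison with the original proof}
The relations \eqref{rel} and the inverse $\bar\tau$ are common to both proofs. Beyond them, the argument of \cite{Nakajima} has four parts:
\begin{enumerate}
\item smoothness of $r(f)$, from the continuity of polynomial roots and the implicit function theorem;
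\item the null space of the tensor induced by $\D_F$, from the second derivatives of $\D_F$ in the coordinates of $\F^+$;
\item the Bregman identity, from the gradient of $\bar\vp$ and a term by term comparison of two expansions;
\item the restriction to $\W$, from a further calculation with $\D_F$ and Nagaoka's formula for the canonical divergence.
\end{enumerate}
Here the first part is replaced by the injectivity of the differential of the rational map $\bar\tau$. The other three all come from \eqref{key}. The step that makes this possible is to keep the ratio $q_{xy}=\eta_{xy}/\eta^x$ intact, so that neither $\mu_f$ nor $r(f)$ appears in the calculation.

\subsection{Other linear denominators}
The tangent plane argument uses nothing about the denominator $\eta^x$ except that it is positive and linear in $\eta$, and it works for each edge separately. In this one-edge form, the resulting identity is an instance of the scaled Bregman theorem of Nock, Menon and Ong \cite[Theorem 1]{NMO}, with generator $\eta_{xy}\log\eta_{xy}$ and scale $\eta^x$.

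With the outflow $\eta_x$ as denominator, the same argument shows that the Bregman divergence of the negative conditional entropy $\sum_\E\eta_{xy}\log(\eta_{xy}/\eta_x)$ is the conditional relative entropy. Neu, Jonsson and G\'omez obtained this by computing the gradient \cite[Appendix A.1]{NJG}. That potential agrees with $\bar\vp$ on $M$, but it cannot replace $\bar\vp$ on $\tilde M$: in Example \ref{ex:cycle} it vanishes identically. With the inflow as denominator, the ratio $q$ determines the point of $\tilde M$, by Lemma \ref{lem:T}, and the sum of squares \eqref{Hess} becomes a metric there.

\end{document}
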